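# From the Best Initialization to the Worst: What Hessian-Free Meta-Policy Gradients Can Cost in Return

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated reinforcement learning, dropping the Hessian from the meta-policy gradient is known to leave a residual gradient of the order of the adaptation step size $\alpha$. We ask how much *return* it can cost, and show that it can cost essentially the whole range of the objective, however small $\alpha$ is. For every small $\alpha$ we construct two agents that share a tabular MDP and differ only in reward, with horizon and rewards bounded independently of $\alpha$. Started from the uniform softmax policy, Hessian-free training swings forever between almost the global maximum and almost the global minimum of the personalized objective. The MDP has $\mathcal O(\log(1/\alpha))$ states, and a swing takes training time $\mathcal O(\alpha^{-4})$. The number of agents is optimal, and the size and time are optimal up to constants. The failure survives trajectory sampling and local steps. With three agents it extends to every rule that linearly combines a fixed number of gradient evaluations, except the plain policy gradient.

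**Keywords:** Federated reinforcement learning; first-order MAML; softmax policy gradient; non-conservative dynamics; lower bounds

## 1 Introduction

Agents with different tasks can train a common policy initialization, which each then personalizes by one policy-gradient step. Beikmohammadi, Khirirat and Magnússon [1] analyze this federated form of MAML [2]. Their experiments single out the policy Hessian as the expensive part of the meta-gradient, and they recommend dropping it when the adaptation step $\alpha$ is moderate. They show that the resulting first-order (FO) variant drives the meta-gradient down to order $\alpha$, and that a residual of this order can remain at its fixed points.

**The gap.** Agents are judged by their return, and a small gradient says little about return. The fixed-point calculation also does not say whether training settles at a fixed point. We therefore ask: *if Hessian-free training holds a good initialization, how much of its value can further training destroy?* Exact meta-gradient flow destroys none. The FO direction differs from it by $\mathcal O(\alpha)$, so one might expect a loss that vanishes with $\alpha$.

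**Three ingredients of the answer.** *(i)* The order-$\alpha$ bias is the gradient of a function of size $\mathcal O(\alpha)$, so its effect does not accumulate. *(ii)* The order-$\alpha^2$ bias is not a gradient. Two agents can make it push the policy steadily around a circle, which we call a *motor*. *(iii)* An MDP can couple $m$ further circles to the motor like gears, each turning at half the speed and twice the torque of its neighbor. About $2\log_2(1/\alpha)$ gears turn the bias into a force of constant size.

**Contributions.** We prove that FO training can move between nearly best and nearly worst initializations forever (Theorem 1). The same theorem covers multi-step FO-MAML, Reptile, finite-difference MAML and truncated proximal steps. For the FO variant we prove matching upper bounds: a constant loss needs two agents, time $\Omega(\alpha^{-4})$ and, for tabular policies, $\Omega(\log(1/\alpha))$ parameters (Theorem 2). We then transfer the failure to the sampled algorithm of [1] (Corollary 1). To our knowledge, the worst-case loss of return had not been studied before.

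*Table 1: The closest results.*

| | objectives | quantity studied | result |
|---|---|---|---|
| [1], [3] | returns; smooth losses | meta-gradient norm | floor of order $\alpha$ |
| [5] | smooth losses | gradient norm of a Moreau surrogate | floor $\mathcal O(\alpha^2)$ |
| [7] | truncated quadratics | FedAvg trajectories | periodic orbits for some hyperparameters |
| [8] | one semialgebraic function | distance to the critical set | vanishes with the bias, with function-dependent constants |
| **This paper** | tabular returns | value of the objective | whole range lost for arbitrarily small $\alpha$; sharp size and time |

**Related work.** **First-order meta-learning.** The FO floor and a finite-difference alternative are due to Fallah et al. [3]. Nichol et al. [4] observed that the leading correction is a gradient. Mishchenko et al. [5] showed that FO-MAML follows the gradient of a Moreau objective up to $\mathcal O(\alpha^2)$. Theorem 2(i) is an easy consequence of this kind of estimate. **Non-conservative updates.** On quadratics, local-update methods optimize a surrogate [6]. Charles and Rush [7] showed that this fails in general and exhibited periodic orbits. That is the closest earlier work. It does not quantify the loss of objective value, treat arbitrarily small steps, or use MDP returns. **Biased gradients.** Bolte et al. [8] show that a biased flow can lose ground only through near-critical values. We bound the measure of those values in the manner of Yomdin [9] and D'Acunto and Kurdyka [10]. **Tools.** The gears are a complex version of Nesterov's Chebyshev–Rosenbrock valley (see [11]). Producing cycles by adding a gradient to a non-gradient field goes back to Akin [12]. Lemma 3 follows the idea of modifying integrators [13].

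## 2 Problem setup

*Proofs are deferred to Appendix A.*

### 2.1 MDPs and returns

We use the model of [1]. Agent $i\in[n]$ has a finite MDP with horizon $H$, discount $\gamma\in(0,1)$ and rewards bounded by $R_{\max}$. Under a shared stationary policy $\pi(\cdot|\cdot;\theta)$, $\theta\in\mathbb R^d$, its return is
$$J_i(\theta)=\mathbb E\sum_{h=0}^H\gamma^hr_i(s_h,a_h).$$
The *tabular softmax* policy is $\pi(a|s;\theta)\propto e^{\theta_{sa}}$, so $\theta=0$ is the uniform policy.

### 2.2 Regularity

We assume that $\log\pi$ has a bounded gradient and a bounded, Lipschitz Hessian [1, Assumption 2]. By [1, Lemma 1], there are constants $G_J,L_J,\rho_J$ such that every single-trajectory policy-gradient estimate has norm at most $G_J$, $\|\nabla^2J_i\|\le L_J$, and $\nabla^2J_i$ is $\rho_J$-Lipschitz. For tabular softmax policies these constants depend only on $(R_{\max},H,\gamma)$ [1, Example 1].

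## 3 Objective and update rules

### 3.1 The meta-objective

The personalized objective and the averaged FO direction are
$$F(\theta)=\frac1n\sum_iJ_i\big(\theta+\alpha\nabla J_i(\theta)\big),\qquad D(\theta)=\frac1n\sum_i\nabla J_i\big(\theta+\alpha\nabla J_i(\theta)\big).$$

### 3.2 Hessian-free rules

**Definition 1 (Rule).** A *rule* is a finite list of real numbers $a_{ll'}$ ($1\le l'<l\le S$) and $b_l$, with $\sum_lb_l=1$. It maps a function $J$ to the field
$$D_\alpha[J](\theta)=\sum_lb_lg_l,\qquad g_l=\nabla J\Big(\theta+\alpha\sum_{l'<l}a_{ll'}g_{l'}\Big).$$
Its averaged direction is $D=\frac1n\sum_iD_\alpha[J_i]$. The rule is *trivial* if $D_\alpha[J]=\nabla J$ for all $J$ and $\alpha$.

The FO rule has $S=2$, $a_{21}=1$ and $b=(0,1)$. Taking all $a_{ll'}=1$ gives multi-step FO-MAML when $b=(0,\dots,0,1)$ and Reptile when $b_l=1/S$. The truncated proximal iteration of [5] is a rule. So is the finite-difference method of [3], with difference parameter proportional to $\alpha$.

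**Definition 2 (Path).** An *$\epsilon$-path* is a Lipschitz curve with $\|\dot\theta-D(\theta)\|\le\epsilon$ almost everywhere.

Time is accumulated outer step size, so $K$ rounds of $\tau$ local steps of size $\beta$ last for time $\beta K\tau$. The tolerance $\epsilon$ will absorb sampling and client drift.

Write the Taylor expansion in $\alpha$ as $D_\alpha[J]\sim\sum_r\alpha^rE_r[J]$. The field $E_r[J]$ is a homogeneous polynomial of degree $r+1$ in the derivatives of $J$ of orders $1,\dots,r+1$. The *order* $q$ of the rule is the least $r$ such that $E_r[J]$ fails to be a gradient for some smooth $J$ in some dimension.

**Lemma 1 (Finite order).** *Every nontrivial rule has a finite order $q\ge2$. The FO rule, multi-step FO-MAML and Reptile (with $S\ge2$) have $q=2$.*

## 4 Loss of return

Our MDPs have two actions, $+$ and $-$. They have the same effect except at designated *decision states*. At a decision state $s$ put
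$$u_s=\frac{\theta_{s+}-\theta_{s-}}{\sqrt2},\qquad x_s=\pi(+|s)-\pi(-|s)=\tanh\frac{u_s}{\sqrt2}.$$
Returns depend only on $u$. Rules commute with orthogonal changes of coordinates, so we may apply them in the variable $u$. In this section and its proofs, a *polynomial* is a polynomial in $x$ viewed as a function of $u$. Its norm $\|P\|$ is the sum of the absolute values of its coefficients.

### 4.1 Prescribing the returns

**Lemma 2 (Realization).** *Fix $\ell,\Delta\ge1$ and $\gamma$. There is $C$ with the following property. For every positive probability vector $\mu\in\mathbb R^m$ there is an MDP without rewards that has $H\le C$ and at most $Cm$ states, and whose decision states form groups $0,\dots,m$ of size $\ell$. If $P_j$ is a polynomial of degree at most $\Delta$ in the variables of groups $j-1$ and $j$, then $\sum_{j=1}^mP_j$ is the return of a reward function bounded by $C\max_j\|P_j\|/\mu_j$.*

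### 4.2 Isolating the motor

The terms of order below $q$ are gradients, so a small change of the return cancels them.

**Lemma 3 (Cancellation).** *Fix a rule of order $q$, and bounds on the number of variables, degree and norm of a polynomial $P$. For $\alpha\le1$ there is a polynomial $P^\alpha$ in the same variables, of degree at most $C$, such that*
$$\|P^\alpha-P\|\le C\alpha\|P\|,\qquad \sup_u\big\|D_\alpha[P^\alpha]-\nabla P-\alpha^qE_q[P]\big\|\le C\alpha^{q+1}\|P\|.$$
*Here $C$ depends only on the rule and the three bounds.*

For one group of $\ell\ge2$ decision states and a radius $\varrho$, define
$$z=1+\frac{x_1+\mathrm ix_2}{\varrho},\qquad v=\frac{(x_3,\dots,x_\ell)}{\varrho},\qquad U=-\tfrac12(1-|z|^2)^2-\tfrac12\|v\|^2 .$$
The function $U$ is maximal on the curve $\Gamma=\{|z|=1,\ v=0\}$, which we orient counterclockwise. This curve passes through the uniform policy.

**Lemma 4 (Motor).** *Fix a rule of order $q$. Let $n=2$ if $q=2$, and $n=3$ otherwise. There are $\ell\ge2$, $\varrho\le1/100$ and polynomials $W_1,\dots,W_n$ such that*
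$$\frac1n\sum_iW_i=U,\qquad\oint_\Gamma\frac1n\sum_iE_q[W_i]\cdot du>0 .$$

### 4.3 Main theorem

**Theorem 1 (From best to worst).** *Fix $\gamma\in(0,1)$, $\zeta\in(0,\frac12)$ and a nontrivial rule of order $q$. Let $n=2$ if $q=2$, and $n=3$ otherwise. There are $C,\alpha_0>0$ such that for every $0<\alpha\le\alpha_0$ there are $n$ agents with a tabular softmax policy, differing only in reward, for which:*

1. *$H\le C$, $R_{\max}\le C$ and $d\le C\log(1/\alpha)$;*
2. *$|F|\le1$ everywhere and $F(0)\ge1-\zeta$;*
3. *every $\alpha^q$-path with $\theta(0)=0$ attains both $F\ge1-\zeta$ and $F\le-1+\zeta$ in every time interval of length $C\alpha^{-2q}$.*

*In particular, for the FO rule two agents suffice and a swing takes time $\mathcal O(\alpha^{-4})$.*

*Proof sketch.* Give group $j$ the complex coordinate $z_j$. The average return is approximately $\cos\arg z_0$, minus penalties that keep $z_j\approx z_{j-1}^2$ and $|z_m|\approx1$. The penalties are steep but shallow, so they barely change the range of $F$. The motor turns $z_m$ with a force $\nu\asymp\alpha^q$, which acts on $z_0$ with torque $2^m\nu$. When $2^m\nu\ge20$, this overcomes the slope of the cosine. Appendix A.5 proves that the gears never slip and never stall.

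**Remark 1 (Relation to the stationarity guarantee).** The constants $G_J,L_J,\rho_J$ of these instances do not depend on $\alpha$. For small $\alpha$ they therefore lie in the regime $\alpha\le1/(2L_J)$ recommended in [1]. There is no conflict with [1, Corollary 2], because the return is lost along a very long path on which the gradient is small on average.

## 5 Matching upper bounds

**Theorem 2 (What a loss requires).** *Let $\alpha\le1/L_J$, let $\theta(\cdot)$ be an $\epsilon$-path of the FO rule, and put $\eta=\frac12\rho_JG_J^2\alpha^2+\epsilon$. Let $t_1\le t_2$.*

*(i) (Time.) For every policy class as in Section 2.2,*
$$F(\theta(t_1))-F(\theta(t_2))\le\alpha G_J^2+\tfrac14\eta^2(t_2-t_1).$$

*(ii) (Size.) For tabular softmax policies and $\eta\le1$, with $C=C(R_{\max},H,\gamma)$,*
$$F(\theta(t_1))-F(\theta(t_2))\le\alpha G_J^2+d\,(6H+16)^d\,\eta\,\big(C+2\log(1/\eta)\big).$$

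*(iii) (Agents.) If $n=1$ and $\epsilon=0$, then $F(\theta(t))$ is nondecreasing.*

Fix $H$, $R_{\max}$ and $\gamma$, and let $\epsilon\le\alpha^2$. A constant loss then forces $t_2-t_1=\Omega(\alpha^{-4})$ and $d=\Omega(\log(1/\alpha))$. Theorem 1 meets both bounds on the same instance.

## 6 The sampled algorithm

In the FO variant of Per-FedAvg-PG [1], agent $i$ estimates its gradient $\hat g_{\rm in}$ from $m_{\rm in}$ trajectories. It then estimates the gradient $\hat g_{\rm out}$ at $\theta_i+\alpha\hat g_{\rm in}$ from $m_{\rm out}$ fresh trajectories and adds $\beta\hat g_{\rm out}$ to $\theta_i$. After every $\tau$ steps the server averages, producing $\theta^1,\dots,\theta^K$.

**Corollary 1 (Failure under sampling).** *There is $C'=C'(\gamma,\zeta)$ such that the following holds on the FO instance of Theorem 1, for all small $\alpha$, all $m_{\rm out}\ge1$ and all $p\in(0,1)$. Suppose $\theta^0=0$ and*
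$$m_{\rm in}\ge C',\qquad\beta\tau\le\frac{\alpha^2}{C'},\qquad\beta\log\frac{2K\tau}p\le\frac{\alpha^4}{C'},\qquad\beta K\tau\ge\frac{C'}{\alpha^4}.$$
*With probability at least $1-p$, at least $K/C'$ server iterates have $F\le-1+2\zeta$, and at least $K/C'$ have $F\ge1-2\zeta$.*

**Remark 2 (Separation from the exact variant).** For the variant that keeps the Hessian, summing [1, Lemma 5] gives
$$\mathbb EF(\theta^k)\ge F(0)-\mathcal O\big(\beta k\tau(\beta^2\tau^2+\alpha^2/m_{\rm in}+\beta)\big).$$
Take $\beta=\alpha^5$, $\tau=\lceil\alpha^{-2}\rceil$, $m_{\rm in}=\lceil\alpha^{-3}\rceil$ and $K=\lceil C'\alpha^{-7}\rceil$. Corollary 1 then applies to the FO variant for fixed $p$ and small $\alpha$. With the same settings and one curvature trajectory per step, the exact variant keeps $\mathbb EF(\theta^k)\ge1-\zeta-\mathcal O(\alpha)$ in every round.

## 7 Training regimes

Fix the horizon and reward bound at sufficiently large constants, and consider the FO flow.

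**(R1) Short training.** Up to time $T$ the loss is $\mathcal O(\alpha+\alpha^4T)$, in any dimension. The bound of [1] reaches its floor at $T=\mathcal O(\alpha^{-2})$, so stopping there costs only $\mathcal O(\alpha)$.

**(R2) Very small tabular models.** If $d\le\log(1/\alpha)/\log(6H+16)$, the loss is $\mathcal O(\alpha\log^2(1/\alpha))$ for all time.

**(R3) Long training of larger models.** Once $T\ge C\alpha^{-4}$ and $d\ge C\log(1/\alpha)$, nearly the whole range can be lost. Unlimited training is thus safe in the worst case only when $\alpha$ is exponentially small in $d$.

## 8 Conclusion

A small adaptation step does not protect the return of Hessian-free training. For the FO variant it delays the loss until time $\alpha^{-4}$, and logarithmically many states suffice to cause it. A rule with more gradient evaluations may have a higher order, but no nontrivial rule avoids the loss.

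These are worst-case results, with three limitations. First, the instance depends on $\alpha$ and its constants are very large. If rewards are rescaled to $[-1,1]$, the range of $F$ becomes a small constant, still independent of $\alpha$. Second, Lemma 2 uses the finite horizon of [1] as a clock, and we do not prove an infinite-horizon version. Third, optimality of size and time is proved only for the FO rule.

## Appendix A. Proofs

### A.1 Proof of Lemma 1 (finite order)

*Step 1: the first three terms.* Write $g=\nabla J$, $\mathsf H=\nabla^2J$ and $c_l=\sum_{l'}a_{ll'}$. Taylor expansion gives $E_0=g$ and $E_1=(\sum_lb_lc_l)\nabla\frac12\|g\|^2$, so $q\ge2$. It also gives
$$E_2=\Big(\sum_{l,l'}b_la_{ll'}c_{l'}\Big)\mathsf H^2g+\frac12\Big(\sum_lb_lc_l^2\Big)\nabla^3J[g,g].$$
Since $\nabla(g^\top\mathsf Hg)=2\mathsf H^2g+\nabla^3J[g,g]$,
$$E_2=\chi\,\mathsf H^2g+\text{a gradient},\qquad\chi=\sum_lb_l\Big(\sum_{l'}a_{ll'}c_{l'}-c_l^2\Big).\tag{1}$$
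For $J=\theta_1^2\theta_2$ we have $\nabla^3J[g,g]=(8\theta_1^3\theta_2,\ 8\theta_1^2\theta_2^2)$. This is not a gradient, so neither is $\mathsf H^2g$. Hence $q=2$ exactly when $\chi\ne0$. For the three named rules, $\chi=-\sum_lb_l\,l(l-1)/2<0$.

*Step 2: reduction.* Regard $(a_{ll'})$ as a strictly lower triangular matrix. If two rows coincide, the corresponding $g_l$ coincide, and we merge the later one into the earlier. If $b_S=0$, we delete the last one. Neither operation changes $D_\alpha$. A nontrivial rule thus reduces to one with $S\ge2$, distinct rows and $b_S\neq0$. The first row is zero, so $a_{Sl}\ne0$ for some $l<S$.

*Step 3: a non-gradient field.* Take $\alpha=1$ and $\theta=0$ in $\mathbb R^S$. By Hermite interpolation, choose $J$ polynomial in $\theta$ whose gradient at the $j$th row of the matrix is the $j$th basis vector. The rule then evaluates $\nabla J$ exactly at the rows. Prescribe zero Hessians there, except for non-commuting symmetric matrices $\mathsf H_l,\mathsf H_S$ at rows $l$ and $S$. The Jacobian of $D_1[J]$ at $0$ is
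$$b_l\mathsf H_l+b_S\mathsf H_S(I+a_{Sl}\mathsf H_l),$$
which is not symmetric. Since $J$ is polynomial, $D_1[J]$ is a finite sum of the $E_r[J]$. One of them is therefore not a gradient. ∎

### A.2 Proof of Lemma 2 (realization)

*Step 1: the MDP.* Call the union of groups $j-1$ and $j$ *block $j$*. Label its decision states $1,\dots,2\ell$ if $j$ is odd, and $2\ell+1,\dots,4\ell$ if $j$ is even. Put
$$B=\Delta+1,\qquad T_a=B^{4\ell}+B^{a-1},\qquad H=B^{4\ell+1}.$$
There are hub states $o_1,\dots,o_m$ and an absorbing sink, which we also call $o_0$ and $o_{m+1}$. The episode starts at $o_j$ with probability $\mu_j$.

From $o_j$ the process takes one of $2\ell+1$ routes uniformly at random. One route is a payout chain $e_{j,1}\to\dots\to e_{j,H}\to\text{sink}$. The others are deterministic corridors to the decision states of block $j$. The corridor for label $a$ arrives $T_a-1$ steps after the visit to $o_j$.

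At a decision state of group $j$, action $-$ leads to the sink. Action $+$ leads to $o_j$ or $o_{j+1}$, with probability $\frac12$ each. Only payout chains carry rewards. There are $\mathcal O(m)$ states.

*Step 2: the time records the history.* After $c_a$ hub-to-hub trips with label $a$, the time is $t(\mathbf c)=\sum_ac_aT_a$. If $|\mathbf c|:=\sum_ac_a>\Delta$, then $t(\mathbf c)>H$. Otherwise $t(\mathbf c)<H$, and its base-$B$ digits determine $\mathbf c$.

Leaving $o_j$ for its payout chain at time $t<H$ earns
$$\psi_j(t)=\sum_{l=1}^{H-t}\gamma^{t+l}r(e_{j,l}).$$
This linear system is triangular and invertible. So $\psi_j$ can be prescribed freely, using rewards of size $\mathcal O(\max|\psi_j|)$.

*Step 3: the return.* Set $\psi_j(t)=0$ unless $t=t(\mathbf c)$ for some $\mathbf c$ that uses only the labels of block $j$. A trajectory with a nonzero payout from $o_j$ has then visited only hubs with the parity of $j$. Consecutive hub indices differ by at most one, so it has visited only $o_j$. With $p_a=(1+x_a)/2$, block $j$ contributes
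$$\frac{\mu_j}{2\ell+1}\sum_{|\mathbf c|\le\Delta}\binom{|\mathbf c|}{\mathbf c}(4\ell+2)^{-|\mathbf c|}\,\psi_j(t(\mathbf c))\prod_ap_a^{c_a}.$$
Choose the values $\psi_j(t(\mathbf c))$ to make this $P_j$. They are $\mathcal O(\|P_j\|/\mu_j)$. ∎

### A.3 Proof of Lemma 3 (cancellation)

*Step 1: polynomial potentials.* We have $\partial_{u_s}=2^{-1/2}(1-x_s^2)\partial_{x_s}$. Every term in component $s$ of $E_r[P]$ contains a factor that is $\partial_{u_s}$ of a polynomial. That component is therefore divisible by $1-x_s^2$, and $E_r[P]\cdot du$ is a polynomial one-form in $x$.

For $r<q$ this form is closed. Hence $E_r[P]=\nabla\Phi_r[P]$ for a unique polynomial $\Phi_r[P]$ vanishing at $0$. Its coefficients are homogeneous polynomials in those of $P$.

*Step 2: inversion.* Put $R(P)=\sum_{r=1}^{q-1}\alpha^r\Phi_r[P]$. Then $R(0)=0$, and $R$ is $\mathcal O(\alpha)$-Lipschitz on polynomials of bounded degree and norm. Define $P_0=P$ and $P_{l+1}=P-R(P_l)$ for $l\le q$. Degrees and norms stay bounded, and induction gives $\|P_{l+1}-P_l\|=\mathcal O(\alpha^{l+1}\|P\|)$.

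Set $P^\alpha=P_q$. This gives the first bound, and
$$P^\alpha+R(P^\alpha)-P=P_q-P_{q+1}=\mathcal O(\alpha^{q+1}\|P\|).$$
Each $u$-derivative of $P^\alpha$ of fixed order is $\mathcal O(\|P\|)$ uniformly in $u$. Taylor's theorem therefore gives
$$D_\alpha[P^\alpha]=\nabla\big(P^\alpha+R(P^\alpha)\big)+\alpha^qE_q[P^\alpha]+\mathcal O(\alpha^{q+1}\|P\|).$$
Finally, $E_q[P^\alpha]=E_q[P]+\mathcal O(\alpha\|P\|)$. ∎

### A.4 Proof of Lemma 4 (motor)

The reflection $u_2\mapsto-u_2$ preserves $U$ and reverses $\Gamma$. So it suffices to make the integral nonzero.

*Case $q=2$.* Take $\ell=2$ and $W_{1,2}=U\pm W$, where
$$W=\operatorname{Im}z+(|z|^2-1)\operatorname{Re}z.$$
By (1), we need $\frac12\sum_i(\nabla^2W_i)^2\nabla W_i$ to have nonzero circulation. Passing to $\tilde u=u/(\sqrt2\varrho)$ multiplies this circulation by a positive number. As $\varrho\to0$, $z$ converges to $1+\tilde u_1+\mathrm i\tilde u_2$ locally uniformly with all derivatives. It is thus enough to compute in the Euclidean plane $z=re^{\mathrm i\phi}$ and then take $\varrho$ small.

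Let $e_r,e_\phi$ be the polar unit vectors. On the unit circle, $\nabla U=0$ and $\nabla^2U=-4e_re_r^\top$. Hence
$$\frac12\sum_ie_\phi^\top(\nabla^2W_i)^2\nabla W_i=e_\phi^\top\nabla^2W\,\nabla^2U\,\nabla W=-4(W_{r\phi}-W_\phi)W_r .$$
There $W_\phi=\cos\phi$ and $W_r=\sin\phi+2\cos\phi$, so the integral is $8\pi$.

*Case $q>2$.* For some smooth $J$ on some $\mathbb R^\ell$, the field $E_q[J]$ has nonzero curl at some point in some coordinate plane. After a translation and a permutation, these are the origin and the $(u_1,u_2)$-plane. The curl depends on finitely many derivatives of $J$ at the origin, and we match them by a polynomial $W$ in $x$. By Stokes' theorem, $I:=\oint_\Gamma E_q[W]\cdot du\ne0$ for small $\varrho$.

Take $W_1=W_2=U+tW$ and $W_3=U-2tW$. The integral in the lemma is a polynomial in $t$ with leading coefficient $\frac13(2+(-2)^{q+1})I\ne0$. Choose $t$ outside its roots. ∎

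### A.5 Proof of Theorem 1 (from best to worst)

All constants below are independent of $\alpha$ and $m$, and $o(1)$ refers to $\alpha\to0$.

*Step 1: making the motor force uniform.* Take the data of Lemma 4. Write $\omega=\frac1n\sum_iE_q[W_i]\cdot du$, $\oint_\Gamma\omega=2\pi\kappa$ and $\phi=\arg z$. At points of $\Gamma$,
$$\omega/\kappa-d\phi=a(\phi)\,d\phi+b(\phi)\,d|z|+c(\phi)\cdot dv,\qquad\int_0^{2\pi}a=0.$$
On $\Gamma$ this equals the differential of the single-valued function $\int_0^\phi a+(|z|-1)b(\phi)+c(\phi)\cdot v$. Cut that function off away from $\Gamma$ and approximate it in $C^1$ by a polynomial $X$. In the Euclidean norm of the coordinates $(z,v)$, we obtain
$$\|\omega/\kappa-dX-d\phi\|\le1/40\quad\text{on }\Gamma.\tag{2}$$

*Step 2: the potential.* Let $z_j$ be the coordinate $z$ of group $j$, and let $v$ belong to group $m$. When $\ell=2$, $v$ is absent. Put
$$y_j=z_j-z_{j-1}^2\quad(1\le j\le m),\qquad y_{m+1}=1-|z_m|^2,\qquad f_j=30(3/4)^j.$$
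Let $\bar s=\bar s(\ell,\varrho)$ bound all $|y_j|^2$ and $\|v\|^2$ over all policies. For an integer $N\ge1$ define
$$\Omega_N(s)=\frac s2\big(1-(s/\bar s)^q\big)^N,\qquad\delta_N^2=\bar s\,\big(1000(q+1)N\big)^{-1/q}.$$
On $[0,\bar s]$ we have $\Omega_N(s)\le\frac s2e^{-N(s/\bar s)^q}\le\frac12\bar sN^{-1/q}$ and $1-(q+1)N(s/\bar s)^q\le2\Omega_N'(s)\le1$. Since $q\ge2$,
$$0\le\Omega_N\le30\delta_N^2\ \text{ on }[0,\bar s],\qquad0.999\le2\Omega_N'\le1\ \text{ on }[0,\delta_N^2].\tag{3}$$
Make the following choices in order.

(a) Choose a polynomial $Q_0(z_0)$ with $|Q_0|\le1-\zeta/4$ for all policies, and with $|Q_0-\cos\arg z_0|\le\zeta/2$ and $|\nabla_{z_0}Q_0|\le2$ when $0.9\le|z_0|\le1.1$. A close $C^1$ approximation of $(1-\zeta/3)\cos\arg z_0$ times a radial cutoff will do.

(b) Choose $N$ with $\delta:=\delta_N\le10^{-5}\zeta$. Set $Q_j=-(f_j/\delta)\,\Omega_N(|y_j|^2)$ for $1\le j\le m$. These norms decay geometrically, so $\sum_{j=0}^m\sup_u\|E_q[nQ_j]\|\le C_0$ for a constant $C_0$.

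(c) Choose $A>0$ with $\kappa A^{q+1}\ge20(C_0+1)$.

(d) Choose $N_*$ with $60A\delta_{N_*}^2\le\delta$. Set $U_*=-\Omega_{N_*}(y_{m+1}^2)-\Omega_{N_*}(\|v\|^2)$. On group $m$, the difference $U_*-U$ vanishes to order $2q+2$ along $\Gamma$.

Define
$$V=\sum_{j=0}^mQ_j+AU_*,\qquad\nu=\kappa A^{q+1}\alpha^q,$$
and fix $m$ by $20\le2^m\nu<40$. By (3), $|V-Q_0|\le2701\delta\le\zeta/8$, so $|V|\le1$. For small $\alpha$ we have $m\ge7$ and $\delta_*:=f_{m+1}/A\le\min\{\delta,\delta_{N_*}\}$.

*Step 3: the agents.* On group $m$ let $Y_i=A(W_i-U+U_*)-\nu X$. Put
$$V_1=Y_1+n\sum_{j\text{ odd}}Q_j,\qquad V_2=Y_2+n\sum_{j\text{ even}}Q_j,$$
and $V_3=Y_3$ if $n=3$. Their average is $V-\nu X$.

Each $V_i$ is a sum of pieces in disjoint sets of variables. These are its terms $nQ_j$ with $j<m$, and one motor piece, which is $Y_i$ or $Y_i+nQ_m$. Let $J_i$ be obtained by replacing each piece $P$ by $P^\alpha$ from Lemma 3.

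Apply Lemma 2 with $\mu$ proportional to $\big(\frac34,\dots,(\frac34)^{m-1},1\big)$. Assign the piece from $Q_0$ to block $1$, the piece from $Q_j$ to block $j$, and the motor piece to block $m$. This realizes all the $J_i$ in one MDP, with bounded horizon, bounded rewards and $\mathcal O(m)=\mathcal O(\log(1/\alpha))$ states. This proves assertion 1.

The norms of the pieces have a bounded sum, and $|F-\frac1n\sum_iJ_i|\le\alpha G_J^2$. So $F=V+\mathcal O(\alpha)$ uniformly, and for small $\alpha$,
$$|F-Q_0|\le\zeta/4.\tag{4}$$
At $\theta=0$ every $z_j$ equals $1$. Assertion 2 follows from (a) and (4).

*Step 4: the equation of motion.* Write $w=(z_0,\dots,z_m,v)$ and $\phi_j=\arg z_j$. Consider the region
$$\mathcal T=\big\{|y_j|\le\delta\ (1\le j\le m),\quad|y_{m+1}|\le\delta_*,\quad\|v\|\le\delta_*\big\}.$$
In $\mathcal T$ we have $\big||z_j|-1\big|\le2\delta$ for all $j$. This is clear for $j=m$. If it holds for $j$, then $\big||z_{j-1}|^2-1\big|\le3\delta$, so it holds for $j-1$.

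On the coordinates used by $w$ we have $dw=\Sigma\,du$, where $\Sigma=\operatorname{diag}\big((1-x_s^2)/(\sqrt2\varrho)\big)$. In $\mathcal T$, $|x_s|\le2.01\varrho$. Thus $\Sigma\succeq I$, and $M=2\varrho^2\Sigma^2$ has its diagonal entries in $[0.999,1]$.

A rule acts separately on summands in disjoint variables. Lemma 3 therefore gives
$$D=\nabla_u(V-\nu X)+\frac{\alpha^q}n\sum_{\text{all pieces }P}E_q[P]+\mathcal O(\alpha^{q+1}).$$
The pieces $nQ_j$ contribute at most $C_0\alpha^q$. The motor pieces are within $o(1)$ of the fixed polynomials $A(W_i-U+U_*)$, whose derivatives up to order $q+1$ agree with those of $AW_i$ on $\Gamma$. In $\mathcal T$, group $m$ is within $\mathcal O(\delta_*)=o(1)$ of $\Gamma$. So the motor pieces contribute the one-form $\nu\omega/\kappa+o(\nu)$.

Now use (2), and measure time in units of $2\varrho^2$. While an $\alpha^q$-path is in $\mathcal T$, it satisfies almost everywhere
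$$\dot w=M\big(\nabla_wV+\nu\nabla_w\phi_m+e\big),\qquad\|e\|\le\frac\nu{40}+(C_0+1)\alpha^q+o(\nu)\le\frac\nu{10}.\tag{5}$$
The last inequality uses (c) and holds for small $\alpha$.

*Step 5: the path stays in $\mathcal T$.* Identify $\mathbb C$ with $\mathbb R^2$. Let $B_j$ be the derivative at $z_j$ of $z\mapsto z^2$ for $j<m$, and of $z\mapsto|z|^2$ for $j=m$. In both cases $B_jB_j^\top=4|z_j|^2I$. Put
$$\lambda_0=0,\qquad\lambda_j=\frac{2f_j}\delta\,\Omega_N'(|y_j|^2)\,y_j,\qquad\lambda_{m+1}=2A\,\Omega_{N_*}'(y_{m+1}^2)\,y_{m+1}.$$
By (3), in $\mathcal T$ each $\lambda_j$ with $j\ge1$ points along $y_j$ and has $|\lambda_j|\le f_j$. If $|y_j|$ is at least $0.99$ times its bound in $\mathcal T$, then $|\lambda_j|\ge0.98f_j$.

With $M_j$ the block of $M$ belonging to $z_j$, equation (5) reads
$$\dot z_j=M_j\big(-\lambda_j+B_j^\top\lambda_{j+1}+h_j\big).$$
Here $h_j$ consists of the block $e_j$, together with $\nabla Q_0$ if $j=0$ and $\nu\nabla\phi_m$ if $j=m$. We have $|h_0|\le3=f_0/10$. For $j\ge1$, since $m\ge7$,
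$$|h_j|\le1.2\nu<48\cdot2^{-m}\le3(3/4)^m\le f_j/10.$$

For $1\le j\le m$, the identity $\dot y_j=\dot z_j-B_{j-1}\dot z_{j-1}$ gives
$$\dot y_j=-\big(M_j+B_{j-1}M_{j-1}B_{j-1}^\top\big)\lambda_j+M_j\big(B_j^\top\lambda_{j+1}+h_j\big)+B_{j-1}M_{j-1}\big(\lambda_{j-1}-h_{j-1}\big).$$
The matrix multiplying $-\lambda_j$ is at least $4.99I$, and $\|B_j\|\le2.01$. So in $\mathcal T$, whenever $|y_j|\ge0.99\delta$,
$$\frac d{dt}|y_j|\le f_j\Big[-4.8+\big(2.01\cdot\tfrac34+0.1\big)+2.01\cdot1.1\cdot\tfrac43\Big]<0.$$
Similarly, $\dot y_{m+1}=-B_m\dot z_m$. Whenever $|y_{m+1}|\ge0.99\delta_*$, this gives
$$\frac d{dt}|y_{m+1}|\le f_{m+1}\big[-3.9+2.01\cdot1.1\cdot\tfrac43\big]<0.$$
Whenever $\|v\|\ge0.99\delta_*$, we have $\frac d{dt}\|v\|\le-0.97f_{m+1}+\nu/10<0$.

The path starts with all $y_j$ and $v$ equal to zero. If some constraint of $\mathcal T$ became tight at a first time, the constrained quantity would be decreasing just before that time, which is impossible. So the path remains in $\mathcal T$.

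*Step 6: the motor keeps turning.* Let $G=\nabla_wV+\nu\nabla_w\phi_m$. The rotations $z_j\mapsto e^{\mathrm i2^js}z_j$ preserve every $|y_j|$, and hence $V-Q_0$. Their generator $\xi$ has components $\mathrm i2^jz_j$, so $\|\xi\|\le1.2\cdot2^m$ and
$$\langle G,\xi\rangle=2^m\nu+\langle\nabla Q_0,\mathrm iz_0\rangle\ge2^m\nu-2.01\ge0.89\cdot2^m\nu.$$
Therefore $\|G\|\ge\nu/2$ throughout $\mathcal T$. Lift the angles continuously from $\phi_j(0)=0$. By (5),
$$\frac d{dt}(V+\nu\phi_m)=\langle G,M(G+e)\rangle\ge0.999\|G\|^2-\frac\nu{10}\|G\|\ge\frac{\nu^2}6.$$
Since $|V|\le1$, the quantity $\nu\phi_m$ grows by at least $331$ over any time interval of length $2000/\nu^2$.

*Step 7: the slowest gear completes a turn.* From $z_j/z_{j-1}^2=1+y_j/z_{j-1}^2$ and continuity, $|\phi_j-2\phi_{j-1}|\le2\delta$ at all times. Summing with weights $2^{-j}$ gives $|\phi_0-2^{-m}\phi_m|\le2\delta$. Over the interval of Step 6, $\phi_0$ thus grows by at least $331/40-4\delta>2\pi$.

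So $\cos\phi_0$ takes both values $\pm1$ in that interval. By (a) and (4), $F$ takes a value at least $1-\zeta$ and a value at most $-1+\zeta$. In the original time the interval has length $4000\varrho^2/\nu^2=\mathcal O(\alpha^{-2q})$. This proves assertion 3. ∎

### A.6 Proof of Theorem 2 (what a loss requires)

*Step 1: an approximate potential.* Let
$$\Phi=\frac1n\sum_i\Big(J_i+\frac\alpha2\|\nabla J_i\|^2\Big).$$
Taylor's theorem for $J_i$ and $\nabla J_i$, with $\alpha L_J\le1$, gives
$$0\le F-\Phi\le\alpha G_J^2,\qquad\|D-\nabla\Phi\|\le\tfrac12\rho_JG_J^2\alpha^2.$$
It therefore suffices to bound the decrease of $\Phi$. Along the path,
$$\frac d{dt}\Phi\ge\|\nabla\Phi\|\big(\|\nabla\Phi\|-\eta\big)\ge-\eta^2/4.\tag{6}$$
This proves (i). For (iii), $n=1$ gives $\frac d{dt}F=D^\top(I+\alpha\nabla^2J_1)D\ge0$.

*Step 2: reduction to near-critical values.* For (ii), view $\Phi$ and $\nabla_\theta\Phi$ as functions of the probabilities $\pi_{sa}=\pi(a|s)$. Let $Z$ be the set of positive policies with $\|\nabla_\theta\Phi\|<2\eta$.

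Suppose $\Phi(\theta(t_2))<c<\Phi(\theta(t_1))$. At the last time in $[t_1,t_2]$ with $\Phi=c$, inequality (6) forces $\|\nabla_\theta\Phi\|\le\eta$. So $c\in\Phi(Z)$, and the decrease of $\Phi$ is at most the Lebesgue measure $|\Phi(Z)|$.

*Step 3: derivatives near the boundary.* The $(s,a)$ entry of $\nabla\log\pi(a_h|s_h)$ has expected absolute value at most $2\pi_{sa}$. The $(s,a)$ row of $\nabla^2\log\pi(a_h|s_h)$ has norm at most $2\pi_{sa}$.

Let $R$ be the discounted reward of a trajectory and $\Psi=\sum_h\nabla\log\pi(a_h|s_h)$, so that $\|\Psi\|\le2(H+1)$. From $\nabla J_i=\mathbb E[R\Psi]$ and $\nabla^2J_i=\mathbb E[R(\Psi\Psi^\top+\nabla\Psi)]$ we get $|\partial_{\theta_{sa}}\Phi|\le C\pi_{sa}$, with $C=C(R_{\max},H,\gamma)$. Taking $\theta=\log\pi$, every curve in $Z$ satisfies
$$|d\Phi|\le\sum_{s,a}\min\{C,\,2\eta/\pi_{sa}\}\,|d\pi_{sa}|.\tag{7}$$

*Step 4: a curve through almost every level.* Eliminate one action per state to obtain coordinates $p\in\mathbb R^{d'}$, $d'\le d$, in which $Z$ is open and bounded. Each $J_i$ is a polynomial in $p$ of degree at most $H+1$, and $\partial_{\theta_{sa}}$ raises degrees by at most one. So $\deg\Phi\le2H+4$, and $Q=4\eta^2-\|\nabla_\theta\Phi\|^2$ has degree at most $4H+10$.

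The function $h=\log Q+\sum_{s,a}\log\pi_{sa}$ tends to $-\infty$ at the boundary of $Z$. By Sard's theorem, choose a regular value $b$ of the map
$$Z\times\mathbb R\to\mathbb R^{d'},\qquad(p,\lambda)\mapsto\lambda\nabla_p\Phi-\nabla_ph.$$
Its preimage $\mathcal C$ is a smooth one-dimensional manifold.

Almost every $c\in\Phi(Z)$ is a regular value of $\Phi$. For such $c$, the function $h+\langle b,p\rangle$ attains a maximum on $Z\cap\{\Phi=c\}$. The maximizer and its Lagrange multiplier give a point of $\mathcal C$. Hence $|\Phi(Z)|\le\int_{\mathcal C}|d\Phi|$.

*Step 5: counting.* Multiply the $j$th equation of $\mathcal C$ by $Q$, by $p_j$, and by the eliminated probability at the same state. These factors are positive on $Z$, and the result is a polynomial equation of degree at most $6H+16$.

By Sard's theorem, for almost every $t$ the points of $\mathcal C$ with $\pi_{sa}=t$ are nondegenerate solutions of these $d'$ equations and one linear equation. By Bézout's theorem there are at most $(6H+16)^d$ of them. The area formula and (7) give
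$$|\Phi(Z)|\le d(6H+16)^d\int_0^1\min\{C,2\eta/t\}\,dt\le d(6H+16)^d\,\eta\,\big(C+2\log(1/\eta)\big).\qquad∎$$

### A.7 Proof of Corollary 1 (failure under sampling)

*Step 1: the averaged recursion.* Let $\bar\theta_l$ be the average of the agents' parameters after $l$ local steps in total. Every update direction has norm at most $G_J$, so each agent is within $2\beta\tau G_J$ of $\bar\theta_l$. Each field $D_\alpha[J_i]$ is $2L_J$-Lipschitz.

Since $\hat g_{\rm in}$ is unbiased, Taylor expansion as in [1, Proposition 1] puts the conditional mean of $\hat g_{\rm out}$ within $\rho_J\alpha^2G_J^2/(2m_{\rm in})$ of $D_\alpha[J_i](\theta_i)$. Thus
$$\bar\theta_{l+1}=\bar\theta_l+\beta\big(D(\bar\theta_l)+e_l+\xi_l\big),\qquad\|e_l\|=\mathcal O(\beta\tau+\alpha^2/m_{\rm in}),$$
where the $\xi_l$ are martingale differences of norm at most $2G_J$.

*Step 2: removing the noise.* Define $s_0=0$ and $s_{l+1}=(1-\beta)s_l+\beta\xi_l$. We use the following inequality [14, Theorem 3.5]: if the squared bounds on the increments of a Hilbert-space martingale sum to at most $b^2$, its norm exceeds $r$ with probability at most $2e^{-r^2/(2b^2)}$.

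Each $s_l$ is a weighted sum of the $\xi_{l'}$ to which this applies with $b^2=4G_J^2\beta$. So with probability at least $1-p$,
$$\max_{l\le K\tau}\|s_l\|\le\sigma:=G_J\sqrt{8\beta\log(2K\tau/p)}.$$
The points $\vartheta_l=\bar\theta_l-s_l$ satisfy $\vartheta_{l+1}=\vartheta_l+\beta(D(\bar\theta_l)+e_l+s_l)$. Their linear interpolation at times $\beta l$ is an $\epsilon$-path from $0$ with $\epsilon=\mathcal O(\beta\tau+\alpha^2/m_{\rm in}+\sigma)$. For large $C'$ we have $\epsilon\le\alpha^2$.

*Step 3: counting rounds.* Let $T_0=C\alpha^{-4}$ be the interval length in Theorem 1. Cut $[0,\beta K\tau]$ into intervals of length $3T_0$, discarding the remainder. The middle third of each contains a time with $F\le-1+\zeta$ and a time with $F\ge1-\zeta$.

By Theorem 2(i), for small $\alpha$ there is a constant $c\in(0,1)$ such that $F$ falls by at most $\zeta/2$ within time $cT_0$. So $F\le-1+3\zeta/2$ for time $cT_0$ before the low point, and $F\ge1-3\zeta/2$ for time $cT_0$ after the high point.

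Server iterates occur every $\beta\tau\le\alpha^2$ time units and lie within $\sigma=\mathcal O(\alpha^2)$ of the path. Since $F$ is $2G_J$-Lipschitz, both counts follow after enlarging $C'$. ∎
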